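\documentclass{article}
\usepackage[a4paper, total={5.5in, 8in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\row}{X_{i\cdot}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\est}{\widehat{x_*^{\intercal}\beta}}
\newcommand{\V}{\mathrm{V}_{x_*}}
\newcommand{\hV}{\widehat{\mathrm{V}}_{x_*}}
\newcommand{\done}{\hfill$\square$}
\title{A Short Proof of Asymptotic Normality for Linear Functionals in High-dimensional Poisson Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
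\maketitle

\begin{abstract}
\noindent Confidence intervals in sparse Poisson regression can be built from a reweighted bias correction of the lasso. Rakshit and Guo (2024) established its asymptotic normality for arbitrary linear functionals, using symmetrization and a contraction principle for count errors. We replace that argument by one Taylor expansion and Bernstein's inequality. The proof treats the same estimator, without sample splitting, and weakens the sparsity condition by a factor of $\log n$. The original proof uses an $\ell_2$ bound on the initial estimator that the original statement omits. We state a weaker bound that suffices, and show by example that it cannot be dropped.
\end{abstract}

\section{Introduction}
\label{sec: intro}
Studies with count outcomes often record more covariates than subjects. A standard model for such data has i.i.d.\ observations $(y_i,\row)$ with
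\begin{equation}
y_i\mid \row\sim \mathrm{Poisson}(\mu_i),\qquad \mu_i=e^{\row\T\beta},\qquad 1\le i\le n,
\label{eq: model}
\end{equation}
where $\beta\in\R^p$ has at most $k$ nonzero entries. Prediction for a subject with covariates $x_*\in\R^p$ calls for inference on $x_*\T\beta$, and the loading $x_*$ may be dense.

\citet{RG} proposed a bias-corrected estimator of $x_*\T\beta$. Their main result, Theorem 1 of that paper, is its asymptotic normality for every loading, with no sparsity assumption on the precision matrix or the inverse Hessian. Our goal is a short, self-contained proof of this result.

\subsection{Main Results and Contributions}
\label{sec: contribution}
The estimator weights the $i$-th residual by $e^{-\row\T\hb}$, where the initial estimator $\hb$ comes from the same data. The weights therefore depend on the errors. \citet{RG} bound the effect of this dependence by the supremum of an empirical process. They then symmetrize the process and prove a contraction principle for symmetric integer-valued multipliers.

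None of these steps is needed. With $Z_i=y_i/\mu_i$ and $t_i=\row\T(\hb-\beta)$, the weighted residual is exactly
\begin{equation}
Z_ie^{-t_i}-1=(Z_i-1)-Z_it_i+Z_i(e^{-t_i}-1+t_i).
\label{eq: identity}
\end{equation}
The first term does not involve $\hb$. The second is linear in $\hb-\beta$, so H\"older's inequality separates $\hb$ from the errors. The third lies between $0$ and $Z_it_i^2$ when $|t_i|\le1$, and is small enough without any cancellation. This observation leads to two contributions.
\begin{enumerate}
\item We prove asymptotic normality from \eqref{eq: identity}, union bounds, and the scalar inequalities of Bernstein and Berry--Esseen (Theorem \ref{thm: main}). The argument requires $k\log p\,(\log n)^{1/2}\ll\sqrt n$, in place of $k\log p\,(\log n)^{3/2}\ll\sqrt n$, and imposes no cone condition on $\hb-\beta$.
\item We correct the hypothesis on $\hb$. The original statement lists only an $\ell_1$ bound and a cone condition. Its proof also uses $\|\hb-\beta\|_2\lesssim\sqrt{k\log p/n}$, the event $\mathcal A_5$ of that paper. Without some $\ell_2$ control the statement is false (Proposition \ref{prop: example}). Theorem \ref{thm: main} covers every initial estimator to which the original proof applies, including the lasso.
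\end{enumerate}

\subsection{Related Work}
\label{sec: related}
Bias correction of the lasso is due to \citet{ZZ}, \citet{vdG14} and \citet{JM}. The program that defines the correction below comes from \citet{JM}. \citet{CCG} added the constraint that keeps the variance bounded below for dense loadings.

The closest proofs are those of \citet{RG} and of \citet{GRHC}, who developed the contraction argument for logistic regression. \citet[Section 2.5]{GRHC} expand the unweighted score, and note that the derivative of the weighted score is complicated. In the Poisson model that derivative is simple, and \eqref{eq: identity} expands the weighted score directly.

\citet{MCL} and \citet{CGM} remove the dependence between $\hb$ and the errors by sample splitting, for binary outcomes. \citet{CZ} do the same in a regression model for extremes. \citet{LT} study dense loadings in possibly misspecified generalized linear models, with a correction based on the Hessian of the loss.

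The tools used here are all known. Expanding at the true parameter and applying H\"older's inequality to the linear term is the usual argument for orthogonal scores; see \citet{CHS}, \citet{NL} and, for exponential weights, \citet{Tan}. Comparing quadratic forms entrywise follows \citet{vdGB}, and the convexity step in our analysis of the lasso follows \citet{vdG08}. What we add is that these tools suffice for the estimator of \citet{RG}.

\subsection{Organization and Notation}
Section \ref{sec: method} recalls the estimator, Section \ref{sec: theory} states the results, and Section \ref{sec: discussion} comments on their scope. All proofs are in Section \ref{sec: proofs}.

Limits are taken as $n\to\infty$. The quantities $p\ge2$, $k\ge1$, $\beta$, the deterministic loading $x_*\neq0$ and the law of the covariates may all depend on $n$. The matrix $X$ has rows $\row\T$, the set $S$ is the support of $\beta$, and $e_1,\dots,e_p$ is the standard basis. For a matrix $H$, let $\|H\|_{\max}=\max_{j,l}|H_{jl}|$. We put
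\[
r_n=\sqrt{\frac{\log p}{n}},\qquad M=\|X\|_{\max},\qquad \hS=\frac1nX\T X,\qquad \epsilon_i=y_i-\mu_i .
\]
The sub-exponential and sub-Gaussian norms are $\|U\|_{\psi_q}=\inf\{t>0:\E e^{|U/t|^q}\le2\}$ for $q=1$ and $q=2$. We write $U_n=O_P(T_n)$ if $U_n/T_n$ is bounded in probability, where $T_n>0$ may be random. ``With high probability'' means with probability tending to one. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

\section{Inference for Linear Functional}
\label{sec: method}
The definitions in this section are those of \citet{RG}. The default initial estimator is the lasso,
\begin{equation}
\hb\in\mathop{\arg\min}_{b\in\R^p}\ \ell(b)+\lambda\|b\|_1,\qquad \ell(b)=\frac1n\sum_{i=1}^n\left(e^{\row\T b}-y_i\row\T b\right).
\label{eq: lasso}
\end{equation}
Given any initial estimator $\hb$, the bias-corrected estimator is
\begin{equation}
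\est=x_*\T\hb+\hu\T\frac1n\sum_{i=1}^ne^{-\row\T\hb}\row\left(y_i-e^{\row\T\hb}\right).
\label{eq: estimator}
\end{equation}
The projection direction $\hu$ minimizes $u\T\hS u$ subject to
\begin{align}
\|\hS u-x_*\|_\infty&\le\|x_*\|_2\lambda_n,\label{eq: c1}\\
\left|x_*\T\hS u-\|x_*\|_2^2\right|&\le\|x_*\|_2^2\lambda_n,\label{eq: c2}\\
\|Xu\|_\infty&\le\|x_*\|_2\eta_n,\label{eq: c3}
\end{align}
where $\lambda_n\asymp r_n$ and $\eta_n\asymp\sqrt{\log n}$. This definition presupposes that the constraints are feasible with high probability, and we take the tuning parameters to be so chosen. Lemma \ref{lem: variance}(b) verifies that large constants achieve this. When the constraints are infeasible, set $\hu=0$.

Write $a_i=\row\T\hu$. The objective is strictly convex in $Xu$, so the $a_i$ are uniquely determined functions of $X$ alone. The leading term of the estimation error and its conditional variance given $X$ are
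\begin{equation}
W=\frac1n\sum_{i=1}^na_i(Z_i-1),\qquad \V=\frac1{n^2}\sum_{i=1}^n a_i^2e^{-\row\T\beta}.
\label{eq: variance}
\end{equation}
The estimated variance $\hV$ has $\hb$ in place of $\beta$.

\section{Theoretical Properties}
\label{sec: theory}
We work under the model assumption of \citet{RG}.
\begin{enumerate}
\item[(C1)] There are positive constants $K,c_0,C_0,B$ such that $\|v\T\row\|_{\psi_2}\le K\|v\|_2$ for all $v\in\R^p$, the eigenvalues of $\Sigma=\E\row\row\T$ lie in $[c_0,C_0]$, and $\max_i|\row\T\beta|\le B$ with high probability. Also $\|\beta\|_0\le k$.
\end{enumerate}
Their version also bounds a conditional moment of $\epsilon_i$, which is automatic for Poisson variables with bounded means. Our sparsity condition is
\begin{equation}
\eta_n\frac{k\log p}{\sqrt n}\longrightarrow0 .
\label{eq: sparsity}
\end{equation}
Theirs has an additional factor of $\log n$ on the left.

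We begin with the standard error bounds for the lasso. They show that Theorem \ref{thm: main} applies to \eqref{eq: lasso} and play no other part in its proof. Let $\lambda_0=\|n^{-1}\sum_i\epsilon_i\row\|_\infty$.

\begin{proposition}
\label{prop: lasso}
Assume {\rm (C1)} and \eqref{eq: sparsity}, and fix $\delta_0>0$. Let $\lambda>0$ satisfy $\lambda=O_P(r_n)$ and, with high probability, $\lambda\ge(1+\delta_0)\lambda_0$. Then with high probability the error $d=\hb-\beta$ of \eqref{eq: lasso} obeys
\begin{equation}
\|d\|_1\le Ck\lambda,\qquad \|d\|_2\le C\sqrt k\,\lambda,\qquad \|d_{S^c}\|_1\le(1+2/\delta_0)\|d_S\|_1 .
\label{eq: rates}
\end{equation}
Moreover $\lambda_0=O_P(r_n)$, and if $p\to\infty$ one may take $\lambda=Ar_n$ for a large constant $A$.
\end{proposition}

\subsection{Guarantees for Inference for \texorpdfstring{$x_*^{\intercal}\beta$}{a linear functional}}
The following lemma fixes the scale against which the remainder must be small.

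\begin{lemma}
\label{lem: variance}
Assume {\rm (C1)} and \eqref{eq: sparsity}.
\begin{enumerate}
\item[\rm(a)] $\V^{-1/2}=O_P(\sqrt n/\|x_*\|_2)$.
\item[\rm(b)] If $p\to\infty$, $\lambda_n\ge Ar_n$ and $\eta_n\ge A\sqrt{\log n}$ for a large constant $A$, then $\Sigma^{-1}x_*$ satisfies \eqref{eq: c1}--\eqref{eq: c3} with high probability.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm: main}
Assume {\rm (C1)} and \eqref{eq: sparsity}. Let $\hb$ be any estimator, possibly computed from the same data, with $\|\hb-\beta\|_1=O_P(kr_n)$. Then $\V^{-1/2}W\to_dN(0,1)$ and
\begin{equation}
\est-x_*\T\beta=W+O_P\left(\eta_n\|x_*\|_2\left[\frac{k\log p}{n}+\|\hb-\beta\|_2^2\right]\right).
\label{eq: expansion}
\end{equation}
If also $\|\hb-\beta\|_2=O_P(\sqrt k\,r_n)$, or more generally if
\begin{equation}
\eta_n\sqrt n\,\|\hb-\beta\|_2^2=o_P(1),
\label{eq: l2}
\end{equation}
then
\begin{equation}
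\V^{-1/2}\left(\est-x_*\T\beta\right)\longrightarrow_dN(0,1),
\label{eq: normality}
\end{equation}
and the same holds with $\hV$ in place of $\V$.
\end{theorem}

By Proposition \ref{prop: lasso}, the lasso meets all of these requirements. The interval $\est\pm z_{\alpha/2}\hV^{1/2}$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile, therefore has asymptotic coverage $1-\alpha$ for every sequence of loadings.

\subsection{The Condition on the Initial Estimator}
As printed, Theorem 1 of \citet{RG} asks of $\hb$ only their condition (23):
\begin{equation}
\|\hb-\beta\|_1\le Ckr_n,\qquad \|(\hb-\beta)_{S^c}\|_1\le(1+2/\delta_0)\|(\hb-\beta)_S\|_1 .
\label{eq: printed}
\end{equation}
When $\eta_nk^2\log p/\sqrt n\to0$, the first inequality implies \eqref{eq: l2}, so Theorem \ref{thm: main} gives the printed statement with nothing added. For larger $k$, condition \eqref{eq: printed} permits too much error in a single coordinate. Shifting the intercept of the lasso already gives a counterexample.

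\begin{proposition}
\label{prop: example}
Let $p=n$, $k=\lceil n^{1/3}\rceil$, $\beta=k^{-1}(e_1+\dots+e_k)$ and $x_*=e_1$. Let $X_{i1}=1$, and let the other entries of $X$ be independent uniform signs. Take $\lambda=\lambda_n=Ar_n$ and $\eta_n=A\sqrt{\log n}$ for a large constant $A$. Let $\tb$ be the lasso, and put
\[
\hb=\tb+he_1,\qquad n^{-1/4}\le h\le n^{-1/5}.
\]
Then {\rm (C1)} holds, $\eta_nk\log p\log n/\sqrt n\to0$, and \eqref{eq: printed} holds with high probability, but \eqref{eq: normality} fails. For $h=n^{-1/5}$, the left side of \eqref{eq: normality} tends to $+\infty$ in probability.
\end{proposition}

For $h=n^{-1/4}$ this example has $\sqrt n\|\hb-\beta\|_2^2\to1$ in probability. Condition \eqref{eq: l2} is thus sharp up to the factor $\eta_n$.

\section{Discussion}
\label{sec: discussion}
The proof rests on two features of the estimator: the weights $a_i$ depend only on the design, and the weighted residual has the form \eqref{eq: identity}. The bound \eqref{eq: expansion} uses little about the Poisson law. It needs only that, given $X$, the $Z_i$ are independent, nonnegative and uniformly sub-exponential with mean one. It therefore also holds in overdispersed log-linear models with these properties, although the variance of $W$ changes.

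\citet{RG} go on to apply their analysis to quadratic functionals and to mediation, and we have not revisited those applications. We also leave open whether the factor $\eta_n$ can be removed from \eqref{eq: sparsity} and \eqref{eq: l2}.

\section{Proofs}
\label{sec: proofs}
By homogeneity we take $\|x_*\|_2=1$. We use two textbook inequalities for independent centered variables $U_1,\dots,U_n$.

\emph{Bernstein} \citep[Theorem 2.8.2]{Ver}. If $\|U_i\|_{\psi_1}\le L$ for all $i$, then for $b\in\R^n$ and $t>0$,
\[
\PP\Big(\Big|\sum_ib_iU_i\Big|\ge t\Big)\le2\exp\left[-c\min\left(\frac{t^2}{L^2\|b\|_2^2},\frac{t}{L\|b\|_\infty}\right)\right].
\]
Consider at most $p^2$ averages $n^{-1}\sum_ib_iU_i$, each with $L\le C$, $\|b\|_2^2\le Cn$ and $\|b\|_\infty\le1/r_n$. Taking $t=snr_n$ and a union bound over these averages gives
\begin{equation}
\PP\Big(\max\Big|\frac1n\sum_ib_iU_i\Big|\ge sr_n\Big)\le2p^{2-cs}\qquad(s\ge1).
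\label{eq: bernstein}
\end{equation}

\emph{Berry--Esseen} \citep[Section XVI.5]{Feller}. If $\sum_i\E U_i^2=1$, the distribution function of $\sum_iU_i$ is uniformly within $C\sum_i\E|U_i|^3$ of the standard normal one.

We also use the elementary bound $\|UU'-\E UU'\|_{\psi_1}\le C\|U\|_{\psi_2}\|U'\|_{\psi_2}$ \citep[Section 2.7]{Ver}, and the inequality
\begin{equation}
|v\T Hv-v\T\Sigma v|\le\|H-\Sigma\|_{\max}\|v\|_1^2,
\label{eq: entrywise}
\end{equation}
valid for all $v\in\R^p$ and $H\in\R^{p\times p}$. Define an event that depends only on $X$:
\[
\mathcal A=\Big\{\max_i|\row\T\beta|\le B,\quad\max_j\hS_{jj}\le2C_0,\quad Mr_n\le1\Big\}.
\]
On $\mathcal A$ we have $e^{-B}\le\mu_i\le e^B$, so $\E(e^{Z_i}\mid X)=\exp\{\mu_i(e^{1/\mu_i}-1)\}\le C$. Since $Z_i\ge0$, it follows that on $\mathcal A$, conditionally on $X$, the variables $Z_i-1$ are independent and centered, with bounded $\psi_1$ norms and bounded third absolute moments.

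\begin{lemma}
\label{lem: concentration}
Assume {\rm (C1)} and \eqref{eq: sparsity}.
\begin{enumerate}
\item[\rm(a)] $(1+M)kr_n=o_P(1)$, $\|\hS-\Sigma\|_{\max}=O_P(r_n)$ and $\PP(\mathcal A)\to1$.
\item[\rm(b)] Let $w$ range over at most $p$ vectors in $\R^n$ that are functions of $X$ and satisfy $\|w\|_\infty\le1$ on $\mathcal A$. Then
\[
\max_w\Big\|\frac1n\sum_{i=1}^nw_i(Z_i-1)\row\Big\|_\infty=O_P(r_n).
\]
If $p\to\infty$, the left side is at most $Cr_n$ with high probability.
\end{enumerate}
\end{lemma}

\underline{\bf Proof}: (a) The bound $\PP(M>t)\le2np\,e^{-t^2/K^2}$ gives $M=O_P(\sqrt{\log(np)})$. Since $\log(np)\le3\log n\log p$ for $n,p\ge2$, the first claim follows from \eqref{eq: sparsity}. In particular $r_n\to0$. The second claim is \eqref{eq: bernstein} with $b_i=1$ and $U_i=X_{ij}X_{il}-\Sigma_{jl}$. These two claims and (C1) give the third.

(b) On $\mathcal A$, the coefficients $b_i=w_iX_{ij}$ satisfy $\|b\|_2^2\le2C_0n$ and $\|b\|_\infty\le1/r_n$. Apply \eqref{eq: bernstein} conditionally on $X$, with $U_i=Z_i-1$. \done

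\subsection{Proof of Proposition \ref{prop: lasso}}
The last sentence of the proposition follows from Lemma \ref{lem: concentration}(b) with $w_i=e^{-B}\mu_i$.

To prove \eqref{eq: rates}, work on $\mathcal A\cap\{\lambda\ge(1+\delta_0)\lambda_0\}$. Put $v=d/\max(1,M\|d\|_1)$ and $s_i=\row\T v\in[-1,1]$. By convexity, the penalized objective is no larger at $\beta+v$ than at $\beta$. We have
\[
\ell(\beta+v)-\ell(\beta)=\frac1n\sum_i\mu_i(e^{s_i}-1-s_i)-\frac1n\sum_i\epsilon_is_i,
\]
and $e^s-1-s\ge s^2/3$ on $[-1,1]$. Therefore
\begin{equation}
\tfrac13e^{-B}\,v\T\hS v\le(\lambda+\lambda_0)\|v_S\|_1-(\lambda-\lambda_0)\|v_{S^c}\|_1 .
\label{eq: basic}
\end{equation}
The left side is nonnegative, so $\|v_{S^c}\|_1\le(1+2/\delta_0)\|v_S\|_1$ and hence $\|v\|_1\le C\sqrt k\|v\|_2$. By \eqref{eq: entrywise} and Lemma \ref{lem: concentration}(a), $v\T\hS v\ge c_0\|v\|_2^2/2$ with high probability. The right side of \eqref{eq: basic} is at most $2\lambda\sqrt k\|v\|_2$, so $v$ satisfies \eqref{eq: rates}. In particular $M\|v\|_1=o_P(1)$. Since $v\neq d$ forces $M\|v\|_1=1$, we have $v=d$ with high probability. \done

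\subsection{Proof of Lemma \ref{lem: variance}}
(a) By \eqref{eq: c2} and the Cauchy--Schwarz inequality, with high probability
\[
(1-\lambda_n)^2\le(x_*\T\hS\hu)^2\le(x_*\T\hS x_*)(\hu\T\hS\hu)\le(x_*\T\hS x_*)\,e^Bn\V .
\]
Here $\lambda_n\to0$, and $x_*\T\hS x_*=O_P(1)$ because its mean is at most $C_0$.

(b) Let $u=\Sigma^{-1}x_*$, so that $\|u\|_2\le1/c_0$. For $v\in\{e_1,\dots,e_p,x_*\}$, the quantity $v\T(\hS u-x_*)$ is the average of the centered products $(v\T\row)(u\T\row)-v\T\Sigma u$. By \eqref{eq: bernstein}, the probability that \eqref{eq: c1} or \eqref{eq: c2} fails is at most $2p^{2-cA}$. By the sub-Gaussian tail bound, the probability that \eqref{eq: c3} fails is at most $2n^{1-cA^2}$. \done

\subsection{Proof of Theorem \ref{thm: main}}
Write $d=\hb-\beta$, $t_i=\row\T d$ and
\[
\tS=\frac1n\sum_{i=1}^nZ_i\row\row\T .
\]

\underline{The expansion.} The correction term in \eqref{eq: estimator} equals $n^{-1}\sum_ia_i(Z_ie^{-t_i}-1)$. By \eqref{eq: identity},
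\[
\est-x_*\T\beta=W+(x_*-\tS\hu)\T d+\frac1n\sum_{i=1}^na_iZ_i(e^{-t_i}-1+t_i).
\]
Lemma \ref{lem: concentration}(a) gives $\max_i|t_i|\le M\|d\|_1=o_P(1)$. Now $|a_i|\le\eta_n$, $Z_i\ge0$, and $0\le e^{-t}-1+t\le t^2$ on $[-1,1]$. So with high probability
\begin{equation}
\left|\est-x_*\T\beta-W\right|\le\|x_*-\tS\hu\|_\infty\|d\|_1+\eta_n\,d\T\tS d .
\label{eq: remainder}
\end{equation}

\underline{The remainder.} For every $v$ we have $(\tS-\hS)v=n^{-1}\sum_i(\row\T v)(Z_i-1)\row$. Apply Lemma \ref{lem: concentration}(b) to $w=Xv$, first for $v=\hu/\eta_n$ and then for the $p$ vectors $v=e_l/(1+M)$. Together with \eqref{eq: c1} and Lemma \ref{lem: concentration}(a), this gives
\[
\|x_*-\tS\hu\|_\infty=O_P(\eta_nr_n),\qquad\|\tS-\Sigma\|_{\max}=O_P\big((1+M)r_n\big)=o_P(1/k).
\]
Neither bound involves $\hb$. Since $\|d\|_1=O_P(kr_n)$, the first term on the right of \eqref{eq: remainder} is $O_P(\eta_nkr_n^2)$. For the second, \eqref{eq: entrywise} gives $d\T\tS d\le C_0\|d\|_2^2+o_P(kr_n^2)$. This proves \eqref{eq: expansion}.

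\underline{The limit.} Work on $\mathcal A\cap\{\V>0\}$, which has high probability. Given $X$, the variables $U_i=a_i(Z_i-1)/(n\V^{1/2})$ are independent and centered, and their variances sum to one. By $|a_i|\le\eta_n$ and Lemma \ref{lem: variance}(a),
\[
\sum_i\E(|U_i|^3\mid X)\le\frac{C\eta_n\sum_ia_i^2/\mu_i}{n^3\V^{3/2}}=\frac{C\eta_n}{n\V^{1/2}}=O_P\left(\frac{\eta_n}{\sqrt n}\right)=o_P(1).
\]
The Berry--Esseen inequality conditionally on $X$, followed by bounded convergence, yields $\V^{-1/2}W\to_dN(0,1)$.

By \eqref{eq: sparsity}, the rate $\|d\|_2=O_P(\sqrt k\,r_n)$ implies \eqref{eq: l2}. Under \eqref{eq: sparsity} and \eqref{eq: l2}, the remainder in \eqref{eq: expansion} is $o_P(n^{-1/2})$. Lemma \ref{lem: variance}(a) and Slutsky's theorem then give \eqref{eq: normality}. Finally, $|\log(\hV/\V)|\le\max_i|t_i|=o_P(1)$, so $\hV$ may replace $\V$. \done

\subsection{Proof of Proposition \ref{prop: example}}
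The rows are uniformly sub-Gaussian, $\Sigma$ is the identity and $|\row\T\beta|\le1$, so (C1) holds. Also $\eta_nk\log p\log n/\sqrt n\asymp n^{-1/6}(\log n)^{5/2}\to0$.

By Proposition \ref{prop: lasso}, $\tb$ satisfies \eqref{eq: printed} with high probability, and $\|\tb-\beta\|_2=O_P(\sqrt k\,r_n)=o_P(h)$. With high probability, the shift by $he_1$ thus increases the absolute error in the coordinate $1\in S$, and it leaves the other coordinates unchanged. Since $h=o(kr_n)$, the estimator $\hb$ also satisfies \eqref{eq: printed} with high probability.

Let $F(b)$ be the value of \eqref{eq: estimator} at the initial estimate $b$, and let $\bar a=n^{-1}\sum_ia_i=e_1\T\hS\hu$. By \eqref{eq: c2}, $\bar a=1+O_P(r_n)=1+o_P(h)$. Adding $he_1$ to $b$ multiplies $F(b)-b_1+\bar a=n^{-1}\sum_ia_iy_ie^{-\row\T b}$ by $e^{-h}$. Hence
\begin{align*}
F(\hb)-\beta_1&=e^{-h}\big(F(\tb)-\beta_1\big)+h-(1-e^{-h})\big(\bar a-\tb_1+\beta_1\big)\\
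&=e^{-h}\big(F(\tb)-\beta_1\big)+\big(\tfrac12+o_P(1)\big)h^2 .
\end{align*}
By Theorem \ref{thm: main} applied to $\tb$, the first term divided by $\V^{1/2}$ converges in distribution to $N(0,1)$. By Lemma \ref{lem: variance}(b), $e_1$ is feasible with high probability, and then $n\V\le3\,\hu\T\hS\hu\le3\hS_{11}=3$. So with high probability the second term divided by $\V^{1/2}$ is at least $\sqrt n\,h^2/4$. This bound is at least $1/4$ for every admissible $h$, and it diverges for $h=n^{-1/5}$. \done

\end{document}
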